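# Sharp limits to simultaneous efficiency for McKean–Vlasov diffusions and their particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a scalar drift parameter from $N$ discretely observed paths. The paths are either independent copies of a McKean–Vlasov diffusion or the particles of the associated interacting system, and the statistician does not know which. The time horizon is fixed and the sampling step tends to zero. The drift is bounded and smooth, and the initial law and the elliptic diffusion coefficient are known. The two models are contiguous, and each has its own efficiency bound. We determine the exact trade-off between the two local asymptotic minimax quadratic risks, and show that outside an explicit eigenvector case no estimator attains both bounds. We then compute the worst-case loss of efficiency over all models in which the limiting relative entropy of the independent copies with respect to the particle system is at most $\kappa$. The loss equals $e^{2\kappa}$ if efficiency in one model is required, and $(1+e^{\kappa})/2$ for the best asymptotically linear estimator. For the best estimator overall it is asymptotic to $c_*\kappa^2$ as $\kappa\to\infty$, with an explicit constant $c_*\approx0.428$. One-dimensional examples approach all three values.

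## 1 Introduction

Statistical theory for mean-field dynamics is developed under two sampling models. In the first, which we call model 0, the data are independent copies of a McKean–Vlasov diffusion:

$$dX^i_t=b_\theta(X^i_t,\mu^\theta_t)\,dt+a(X^i_t)\,dW^i_t,\qquad \mu_t^\theta=\mathrm{Law}(X^i_t).\tag{1.1}$$

In the second, model 1, they form an interacting particle system:

$$dX^i_t=b_\theta(X^i_t,\mu^N_t)\,dt+a(X^i_t)\,dW^i_t,\qquad \mu^N_t=\frac1N\sum_{l=1}^N\delta_{X^l_t}.\tag{1.2}$$

In both cases $i=1,\dots,N$, $t\in[0,T]$, the $W^i$ are independent $d$-dimensional Brownian motions, and the initial law is $\mu_0^{\otimes N}$. The parameter $\theta$ lies in a compact interval $\Theta$, while $a$ and $\mu_0$ are known. We observe

$$(X^i_{t_k})^{i=1,\dots,N}_{k=0,\dots,n},\qquad t_k=k\Delta_n,\quad \Delta_n=T/n,\tag{1.3}$$

where $T$ is fixed, $N\to\infty$, and $n=n(N)\to\infty$ at an arbitrary speed.

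Heidari and Podolskij [7] proved local asymptotic normality (LAN) for the discretely observed model (1.1). Their Fisher information for the drift, denoted here by $\Sigma_0$, contains a term coming from $\partial_\theta\mu_t^\theta$. They point out that this term is missing from the information $\Sigma_1$ of the particle system, studied in [5] and [1]. They also observe that methods designed for one of the models often carry over to the other. Nash, Pavliotis and Kantas [12] recently stressed that the two experiments are contiguous but not asymptotically equivalent.

Contiguity means that no test can decide consistently whether the data interact through their own empirical measure or through the law of an infinite population. It would therefore be desirable to strengthen the bound of [7] to an efficiency statement that does not depend on this choice. In this paper we ask whether one estimator can have variance $1/\Sigma_0$ under (1.1) and $1/\Sigma_1$ under (1.2), and how close it can come.

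Under the regularity conditions of Section 2, Theorem 3.2 gives the exact trade-off between the two quadratic risks. Both bounds are attainable together only if the score is an eigenvector of an explicit operator. This never happens for one-dimensional models with strictly monotone interaction, a drift strictly increasing in $\theta$ and a non-degenerate initial law (Corollary 3.3).

Theorem 3.4 identifies the largest possible loss. Let $K$ be the limiting relative entropy of (1.1) with respect to (1.2). Over all models with $K\le\kappa$, the worst-case ratio of risk to oracle risk is as follows.

| Estimators allowed | Worst-case ratio |
|---|---|
| efficient in a prescribed one of the two models | $e^{2\kappa}$ |
| asymptotically linear | $(1+e^\kappa)/2$ |
| all | $\sim c_*\kappa^2$ as $\kappa\to\infty$ |

Thus some loss is unavoidable, and the loss is unbounded over the class of models considered in [7]. In the worst case, asymptotically linear estimators lose exponentially more than is necessary. To our knowledge, no lower bound on simultaneous efficiency in (1.1) and (1.2) was known before.

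Several ingredients come from earlier work.

- The second-chaos limit of the likelihood ratio between (1.2) and (1.1) is due to Sznitman [15] and Shiga and Tanaka [13]. We rederive it with a local parameter, handling nonlinear dependence on the measure by the interpolation used by Jourdain and Tse [9].
- Trade-offs between risks under two models go back to Hodges and Lehmann [8] and Bickel [3]. See Armstrong, Kline and Sun [2] for the ratio criterion. In [2, 3] the models differ by a bias, whereas here they have the same mean and different covariances.
- Pitman estimators that compromise between two error laws appear in [11].
- The growth $\kappa^2$ involves a logarithmic penalty of the kind found by Brown and Low [4].

The main new steps are an entropy inequality that reduces every model to three numbers, and a family of scalar McKean–Vlasov equations that approaches every triple this inequality allows.

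Section 2 contains the notation, the assumptions and the standard facts that we use. The results are stated in Section 3 and proved in Section 4.

## 2 Notation and assumptions

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathcal W_1,\mathcal W_2$ for the Wasserstein distances, and $\mathcal P_2$ for the laws on $\mathbb R^d$ with finite second moment. The density of $\mathcal N(0,\sigma)$, with variance $\sigma$, is $\varphi_\sigma$. The constant $C$ may change from line to line. We set

$$\psi(x):=\frac1x-1+\log x\ge0,\qquad x>0.$$

Fix an interior point $\theta^0$ of $\Theta$ and write $b=b_{\theta^0}$ and $\mu_t=\mu_t^{\theta^0}$. Let $\mathbb P$ be the law of one solution of (1.1) at $\theta^0$, with canonical process $X$, filtration $(\mathcal F_t)$ and driving Brownian motion $W$. Let $H$ be the Hilbert space of centred elements of $L^2(\mathbb P)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

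For $j\in\{0,1\}$, let $\mathbb P^N_{j,h}$ be the law of the $N$ paths in model $j$ at $\theta=\theta^0+h/\sqrt N$. In particular $\mathbb P^N_{0,0}=\mathbb P^{\otimes N}$. The symbols $\mathbb E$ and $o_{\mathbb P}(1)$ refer to this measure.

### 2.2 Model assumptions

**(A1)** The law $\mu_0$ has finite moments of all orders.

**(A2)** The matrix function $a$ is Lipschitz and invertible, and $a,a^{-1}$ are bounded. The drift $b_\theta(x,\mu)$ is bounded, and Lipschitz in $(x,\mu)$ with respect to $\mathcal W_2$, uniformly in $\theta$.

**(A3)** The derivative $\partial_\theta b_\theta(x,\mu)$ exists, is continuous on $\Theta\times\mathbb R^d\times\mathcal P_2$, and is bounded by $C(1+|x|+\mathcal W_2(\mu,\delta_0))^p$ for some $p$.

**(A4)** There is a function $\partial_\mu b(x,y,\mu)$, Lipschitz in $(x,y,\mu)$ with respect to $\mathcal W_1$, such that

$$b(x,\mu)-b(x,\mu')=\int_0^1\!\!\int\partial_\mu b\big(x,y,\mu'+r(\mu-\mu')\big)\,(\mu-\mu')(dy)\,dr .$$

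**(A5)** With $\beta_t(x):=a^{-1}(x)\,\partial_\theta b_{\theta^0}(x,\mu_t)$, we have

$$\Sigma_1:=\int_0^T\!\!\int|\beta_t(x)|^2\mu_t(dx)\,dt>0.$$

Conditions (A1)–(A4) follow from those of [7] when the constants there are uniform in $\theta$ and the distance in their condition (A3) is read as $\mathcal W_1$. They imply that (1.1) and (1.2) are well posed and that all moments of $X_t$ are bounded on $[0,T]$.

### 2.3 Basic elements of Gaussian limit theory

For $f\in H$, and for a Hilbert–Schmidt operator $M$ on $H$ with kernel $m\in H\otimes H$, put

$$\xi_N(f):=\frac1{\sqrt N}\sum_{i=1}^Nf(X^i),\qquad U_N(M):=\frac1N\sum_{i\ne l}m(X^i,X^l).$$

Then $U_N(M)=U_N(M^*)$ and $\mathbb E[U_N(M)^2]\le2\|M\|_{HS}^2$.

Let $\xi$ be an isonormal Gaussian process on $H$, defined under a probability $\mathbb Q$. If $M$ is self-adjoint with eigenvalues $m_k$ and orthonormal eigenvectors $e_k$, put $U(M):=\sum_km_k(\xi(e_k)^2-1)$. This variable is linear in $M$, centred, and has variance $2\|M\|_{HS}^2$.

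**Proposition 2.1.** *The following facts are classical.*

(i) *([6]) For self-adjoint Hilbert–Schmidt $M$, the vector $(\xi_N(f_1),\dots,\xi_N(f_r),U_N(M))$ converges in law to $(\xi(f_1),\dots,\xi(f_r),U(M))$.*

(ii) *([14, Chapter 9]) For Hilbert–Schmidt $M$, let $\det_2(I+M)=\prod_k(1+m_k)e^{-m_k}$, the product running over the non-zero eigenvalues. Then*

$$\det{}_2\big((I+M)(I+M')\big)=\det{}_2(I+M)\det{}_2(I+M')\,e^{-\operatorname{tr}(MM')}.$$

(iii) *(Le Cam's lemmas, [16, Chapter 6]) Let $Z_N$ be probability densities such that $(Y_N,Z_N)$ converges in law to $(Y,Z)$, where $Z>0$ has mean one. Then $(Z_N)$ is uniformly integrable, the two sequences of measures are mutually contiguous, and $\mathbb E[Z_NF(Y_N)]\to\mathbb E[ZF(Y)]$ for bounded continuous $F$.*

## 3 Main results

We first introduce the operator that links the two models. Define

$$q_t(x,y):=a^{-1}(x)\Big(\partial_\mu b(x,y,\mu_t)-\int\partial_\mu b(x,y',\mu_t)\,\mu_t(dy')\Big).$$

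By (A4), $|q_t(x,y)|\le C(1+|y|)$. For $f\in H$ put $\Gamma_tf(x):=\mathbb E[q_t(x,X_t)f]$, and set

$$Af:=\int_0^T\Gamma_tf(X_t)^\top dW_t,\qquad g:=\int_0^T\beta_t(X_t)^\top dW_t,$$

$$K:=\frac12\int_0^T\!\!\iint|q_t(x,y)|^2\,\mu_t(dx)\mu_t(dy)\,dt.\tag{3.1}$$

Lemma 4.1 shows that $A$ is Hilbert–Schmidt and that $I-A$ is invertible. We may therefore define

$$s:=(I-A)^{-1}g,\qquad B:=(I-A)^*(I-A),\qquad\Sigma_0:=\|s\|^2.$$

Note that $\Sigma_1=\|g\|^2=\langle s,Bs\rangle$. We shall see in Section 4.2 that $s$ is the score of (1.1) and that $\Sigma_0$ is the information $\Sigma_b^{\theta^0}$ of [7, Theorem 3.4].

Our starting point is a joint expansion of the two likelihoods.

**Proposition 3.1.** *Assume (A1)–(A5). Let $Z^N_j(h)$ be the density of $\mathbb P^N_{j,h}$ with respect to $\mathbb P^N_{0,0}$, either for the full paths or for the observations (1.3). Put $\Lambda_N:=\frac12U_N(I-B)-K$. For every bounded sequence $h=h_N$,*

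$$\begin{aligned}\log Z_0^N(h)&=h\,\xi_N(s)-\tfrac12h^2\Sigma_0+o_{\mathbb P}(1),\\ \log Z_1^N(h)&=\Lambda_N+h\,\xi_N(Bs)-\tfrac12h^2\Sigma_1+o_{\mathbb P}(1).\end{aligned}\tag{3.2}$$

*All these sequences of measures are mutually contiguous. On path space, $\mathrm{KL}(\mathbb P^N_{0,0}\,|\,\mathbb P^N_{1,0})\to K$.*

For a sequence of estimators $\hat\theta=(\hat\theta_N)$, define the *relative risk* in model $j$ by

$$R_j(\hat\theta):=\Sigma_j\lim_{c\to\infty}\limsup_{N\to\infty}\sup_{|h|\le c}\mathbb E^N_{j,h}\Big[c\wedge N\big(\hat\theta_N-\theta^0-h/\sqrt N\big)^2\Big].$$

The local asymptotic minimax theorem gives $R_j\ge1$, and $R_j=1$ means efficiency in model $j$. We call $\hat\theta$ *asymptotically linear* if $\sqrt N(\hat\theta_N-\theta^0)=\xi_N(f)+o_{\mathbb P}(1)$ for some $f\in H$. This is the usual form of contrast and moment estimators. Taking infima over estimators based on (1.3), we set

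$$\Pi:=\inf\max(R_0,R_1),\qquad \Pi_{\rm lin}:=\inf_{\text{as. linear}}\max(R_0,R_1),$$

$$\Pi_0:=\inf\{R_1:R_0=1\},\qquad\Pi_1:=\inf\{R_0:R_1=1\}.$$

The answer involves the following quantities:

$$\ell:=\frac s{\Sigma_0}-\frac{Bs}{\Sigma_1},\qquad v:=\frac{\Sigma_0}{\Sigma_1},\qquad\alpha:=\Sigma_1\|\ell\|^2,\qquad\gamma:=\frac{\langle\ell,B^{-1}\ell\rangle}{\|\ell\|^2},\tag{3.3}$$

with $\gamma:=1$ if $\ell=0$. On the Gaussian space, put

$$\eta_0:=\frac{\xi(s)}{\Sigma_0},\qquad\eta_1:=\frac{\xi(Bs)}{\Sigma_1},\qquad D:=\eta_0-\eta_1=\xi(\ell),\qquad\Lambda:=\tfrac12U(I-B)-K,$$

$$L:=\sqrt v\,\exp\big(\Lambda+\tfrac12\Sigma_1\eta_1^2-\tfrac12\Sigma_0\eta_0^2\big).$$

For $\lambda\in[0,1]$ let $w_0:=\lambda\Sigma_0$, $w_1:=(1-\lambda)\Sigma_1$ and

$$\Phi(\lambda):=\mathbb E_{\mathbb Q}\Big[D^2\,\frac{w_0w_1L}{w_0+w_1L}\Big].\tag{3.4}$$

The optimal estimators are built with Le Cam's quadratic fit [10]. Let $\tilde\theta_N$ be a function of (1.3) with values in $N^{-1/2}\mathbb Z$ such that $\sqrt N(\tilde\theta_N-\theta^0)$ is tight under $\mathbb P^N_{0,0}$. Any $\sqrt N$-consistent estimator in model 0 will do after rounding. For the purpose of showing that a local bound is sharp, so will the rounded value of $\theta^0$.

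Interpolate the log-likelihood of (1.3) in model $j$ at the points $\tilde\theta_N$ and $\tilde\theta_N\pm N^{-1/2}$ by a parabola

$$\theta\mapsto\hat l_j-\tfrac N2\hat\Sigma_j\big(\theta-\hat\theta^{(j)}\big)^2,$$

using the same dominating measure for both models. Define

$$\hat\theta^\lambda:=\frac{\pi_0\hat\theta^{(0)}+\pi_1\hat\theta^{(1)}}{\pi_0+\pi_1},\qquad\pi_0:=\lambda\hat\Sigma_0^{1/2}e^{\hat l_0},\quad\pi_1:=(1-\lambda)\hat\Sigma_1^{1/2}e^{\hat l_1}.\tag{3.5}$$

Where these expressions are undefined, use $\tilde\theta_N$ instead.

**Theorem 3.2.** *Assume (A1)–(A5).*

(i) *Every sequence of estimators, even one based on the full paths, satisfies*

$$\lambda R_0+(1-\lambda)R_1\ge1+\Phi(\lambda)\qquad\text{for all }\lambda\in[0,1].$$

*For each $\lambda$, equality holds for $\hat\theta^\lambda$.*

(ii) *We have $\Pi=1+\max_\lambda\Phi(\lambda)$. In particular, $\Pi=1$ if and only if $s$ is an eigenvector of $B$.*

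(iii) *We have $\Pi_0=1+\alpha\gamma$ and $\Pi_1=1+\alpha v$. These values are attained by $\hat\theta^{(0)}$ and $\hat\theta^{(1)}$ respectively.*

**Corollary 3.3.** *Assume (A1)–(A5) with $d=1$, and suppose that $\mu_0$ is not a Dirac mass. Suppose that, for all $(t,x)$, $\partial_\theta b_{\theta^0}(x,\mu_t)>0$ and $y\mapsto\partial_\mu b(x,y,\mu_t)$ is strictly increasing. Then $\Pi>1$.*

An example is the attractive model $b_\theta(x,\mu)=\theta+\int\tanh(y-x)\,\mu(dy)$.

We now turn to the size of the loss. For $\kappa>0$ and fixed $T$, let $\mathcal M_\kappa$ be the class of all models, in all dimensions, that satisfy (A1)–(A5) and $K\le\kappa$. Put

$$\mathcal S_\kappa:=\{(\alpha,v,\gamma)\in[0,\infty)\times(0,\infty)^2:\ \alpha+\psi(v)+\psi(\gamma)\le2\kappa\},$$

$$\phi_\lambda(v,\gamma):=\int_{\mathbb R}u^2\,\frac{\lambda v\varphi_1(u)\,(1-\lambda)\varphi_\gamma(u)}{\lambda v\varphi_1(u)+(1-\lambda)\varphi_\gamma(u)}\,du.$$

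**Theorem 3.4.** *For every $\kappa>0$ the following hold.*

(i) *The closure of the set of triples (3.3) arising from $\mathcal M_\kappa$ is $\mathcal S_\kappa$. In particular $\psi(\Sigma_0/\Sigma_1)\le2K$, and this bound is sharp.*

(ii) $\sup_{\mathcal M_\kappa}\Pi_0=\sup_{\mathcal M_\kappa}\Pi_1=e^{2\kappa}$.

(iii) $\sup_{\mathcal M_\kappa}\Pi_{\rm lin}=(1+e^\kappa)/2$.

(iv) *We have*

$$\sup_{\mathcal M_\kappa}\Pi=\Pi^*(\kappa):=1+\sup\{\alpha\,\phi_\lambda(v,\gamma):(\alpha,v,\gamma)\in\mathcal S_\kappa,\ \lambda\in[0,1]\}.$$

*Moreover $1+\kappa/2\le\Pi^*(\kappa)\le(1+e^\kappa)/2$, and*

$$\lim_{\kappa\to\infty}\frac{\Pi^*(\kappa)}{\kappa^2}=c_*:=2\max_{x>0}\frac1{x^2}\int_{-x}^xu^2\varphi_1(u)\,du\approx0.428 .$$

*All statements remain true if $\mathcal M_\kappa$ is restricted to models with $d=1$, $a=1$, $\Theta=[-1,1]$, $\theta^0=0$, $\mu_0=\mathcal N(0,\varepsilon^2)$ and*

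$$b_\theta(x,\mu)=\theta\,\tilde G\Big(\int\cos y\,\mu(dy)\Big)+\tilde F\Big(\int\cos y\,\mu(dy)\Big)\int\frac{\sin\varepsilon y}{\varepsilon}\,\mu(dy),\tag{3.6}$$

*where $\varepsilon>0$ and $\tilde F,\tilde G\in C_c^\infty(\mathbb R)$.*

The models (3.6) satisfy all the assumptions of [7], so the lower bounds already apply within the scope of that paper. The loss is not explained by the difference between the two informations. Indeed, the point $(\alpha,v,\gamma)=(2\kappa,1,1)$ yields models with $\Sigma_0/\Sigma_1$ arbitrarily close to one and $\Pi$ arbitrarily close to $1+\kappa/2$.

The gap between (iii) and (iv) arises as follows. In the examples for (iii), the difference $\hat\theta^{(0)}-\hat\theta^{(1)}$ has a much larger variance under (1.2) than under (1.1). It therefore carries information about which model is true. The random weights in (3.5) use this information, and a linear estimator cannot.

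**Remark 3.5 (Scope).** The lower bounds persist when the diffusion coefficient has an unknown parameter, as in [7], because fixing that parameter gives a submodel. We prove attainability only for known $a$. For given $\lambda$, the estimator (3.5) does not involve $\theta^0$ if $\tilde\theta_N$ does not, but the minimax choice of $\lambda$ depends on $\theta^0$. The estimator uses exact likelihoods, and we make no claim about its computational cost.

**Remark 3.6 (The diffusion block).** We do not use the diffusion block of [7, Theorem 3.4], but we note that the formula given there requires $a$ and $\partial_{\theta_2}a$ to commute. For example, take zero drift and $a_{\theta_2}=\begin{pmatrix}1&\theta_2\\ \theta_2&2\end{pmatrix}$. The increments are Gaussian with covariance $\Delta_nS$, where $S=a_{\theta_2}^2$. The information at $\theta_2=0$ is $\frac T2\operatorname{tr}[(S^{-1}\partial_{\theta_2}S)^2]=9T/4$, while that formula gives $2T$.

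## 4 Proofs

### 4.1 Preliminary results

**Lemma 4.1.** *We have $\|A\|_{HS}^2=2K$, and $A$ has spectral radius zero. Moreover $\mathbb E_{\mathbb Q}[e^\Lambda]=1$, and under $e^\Lambda\mathbb Q$ the process $\xi$ is centred Gaussian with covariance operator $B^{-1}$.*

*Proof.* For an independent copy $X'$ of $X$, the kernel of $A$ is $\int_0^Tq_t(X_t,X'_t)^\top dW_t$. It is centred in each variable, and its second moment is $2K$ by the Itô isometry.

Put $n_t(f):=\|\mathbb E[f|\mathcal F_t]\|^2$. Since $q_t(x,X_t)$ is $\mathcal F_t$-measurable, the Cauchy–Schwarz inequality gives $|\Gamma_tf(x)|^2\le Cn_t(f)$. Hence $n_t(Af)\le C\int_0^tn_r(f)\,dr$. Iterating gives $\|A^m\|^2\le(CT)^m/m!$, so the spectral radius is zero.

It follows that $\det_2(I-A)=\det_2(I-A^*)=1$, and Proposition 2.1(ii) yields $\det_2B=e^{-2K}$. Let $e_k$ be an orthonormal eigenbasis of $B$ with eigenvalues $\sigma_k>0$. Then $2K=\sum_k(\sigma_k-1-\log\sigma_k)$, and therefore

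$$e^\Lambda=\prod_k\sqrt{\sigma_k}\,\exp\Big(\tfrac12(1-\sigma_k)\xi(e_k)^2\Big).$$

The $k$-th factor is the density of $\mathcal N(0,1/\sigma_k)$ with respect to $\mathcal N(0,1)$. Since $\sum_k(\sigma_k-1)^2<\infty$, Kakutani's theorem completes the proof. ∎

The limits of the likelihood ratios in (3.2) are

$$Z_0(h):=e^{h\xi(s)-h^2\Sigma_0/2},\qquad Z_1(h):=e^{\Lambda+h\xi(Bs)-h^2\Sigma_1/2}.$$

Put $\mathbb Q_{j,h}:=Z_j(h)\mathbb Q$. By Lemma 4.1 and the Cameron–Martin formula, under $\mathbb Q_{j,h}$ the process $\xi$ is Gaussian with mean $f\mapsto h\langle s,f\rangle$. Its covariance operator is $I$ for $j=0$ and $B^{-1}$ for $j=1$.

Let $\mathcal Z$ be the $\sigma$-field generated by $\{\xi(f):f\perp s\}$. Write $L_0=1$, $L_1=L$, $D_0=0$ and $D_1=D$.

**Lemma 4.2.**

(i) *The variables $D$ and $L$ are $\mathcal Z$-measurable. Under $\mathbb Q_{j,h}$, the variable $\eta_j$ has law $\mathcal N(h,1/\Sigma_j)$ and is independent of $\mathcal Z$. The restriction of $\mathbb Q_{j,h}$ to $\mathcal Z$ has $\mathbb Q$-density $L_j$, and*

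$$Z_j(h)=L_j\,\frac{\varphi_{1/\Sigma_j}(\eta_0-D_j-h)}{\varphi_{1/\Sigma_0}(\eta_0)}.\tag{4.1}$$

(ii) *We have $\Sigma_0\mathbb E_{\mathbb Q}[D^2]=\alpha v$ and $\Sigma_1\mathbb E_{\mathbb Q}[LD^2]=\alpha\gamma$.*

(iii) *We have*

$$\alpha+\psi(v)+\psi(\gamma)\le2K,\qquad\Phi(\lambda)\le\alpha\,\phi_\lambda(v,\gamma).\tag{4.2}$$

*Both are equalities if $\ell\ne0$ and $\Lambda$ is a function of $(D,\eta_0)$.*

*Proof.* (i) Since $\langle\ell,s\rangle=0$, the variable $D$ is $\mathcal Z$-measurable. Under $\mathbb Q_{j,h}$, the covariance of $\eta_j$ and $\xi(f)$ is $\langle s,f\rangle/\Sigma_j$. This gives the law of $\eta_j$ and its independence of $\mathcal Z$. The law on $\mathcal Z$ does not depend on $h$, because the mean vanishes on $s^\perp$.

The process $\xi$ is generated by $\mathcal Z$ and $\eta_0=\eta_j+D_j$. So $Z_j(h)$ is the density on $\mathcal Z$ multiplied by the ratio of the conditional densities of $\eta_0$, which is the fraction in (4.1). On the other hand, (4.1) holds by the definition of $L$. Hence the density on $\mathcal Z$ is $L_j$.

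(ii) The variance of $D$ is $\|\ell\|^2$ under $\mathbb Q$ and $\gamma\|\ell\|^2$ under $\mathbb Q_{1,0}$.

(iii) Suppose $\ell\ne0$ and put $V=D/\|\ell\|$. Under $\mathbb Q$, the variables $V\sim\mathcal N(0,1)$ and $\eta_0\sim\mathcal N(0,1/\Sigma_0)$ are independent. Under $\mathbb Q_{1,0}$, we have $V\sim\mathcal N(0,\gamma)$, and the conditional law of $\eta_0$ given $V$ is $\mathcal N(\|\ell\|V,1/\Sigma_1)$.

By the chain rule, the relative entropy of the first law of $(V,\eta_0)$ with respect to the second is $\frac12(\psi(\gamma)+\psi(v)+\alpha)$. By the data processing inequality, it is at most $\mathrm{KL}(\mathbb Q\,|\,\mathbb Q_{1,0})=-\mathbb E_{\mathbb Q}[\Lambda]=K$.

Next, (3.4) can be written as

$$\Phi(\lambda)=\alpha\,\mathbb E_{\mathbb Q}\Big[V^2\frac{\lambda v(1-\lambda)L}{\lambda v+(1-\lambda)L}\Big].$$

The fraction is concave in $L$, and $\mathbb E_{\mathbb Q}[L|V]=\varphi_\gamma(V)/\varphi_1(V)$. The conditional Jensen inequality gives the second bound.

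If $\Lambda$ is a function of $(V,\eta_0)$, the data processing step loses nothing. In that case $L$ is also a function of $(V,\eta_0)$. Being $\mathcal Z$-measurable, it is then a function of $V$ alone, so the Jensen step loses nothing either.

Finally, if $\ell=0$ then $\Phi=0$, and the entropy argument applies to $\eta_0$ alone. ∎

Lemma 4.2 and the second half of Lemma 4.1 use only that $A$ is Hilbert–Schmidt with spectral radius zero, that $2K=\|A\|_{HS}^2$, and that $g\ne0$. We will apply them to one such pair $(A,g)$ that is a limit of models.

**Lemma 4.3.** *Under $\mathbb P^{\otimes N}$,*

$$N\,\mathbb E\int_0^T\Big|a^{-1}(X^1_t)\big(b(X_t^1,\mu_t^N)-b(X_t^1,\mu_t)\big)-\frac1N\sum_{l\ne1}q_t(X^1_t,X^l_t)\Big|^2dt\to0 .$$

*Proof.* We use the interpolation of [9]. Fix $t$, write $Y_l=X^l_t$, and put

$$\nu_l:=\mu_t+\frac1N\sum_{m\le l}(\delta_{Y_m}-\mu_t),\qquad d_l(\nu):=\int\partial_\mu b(Y_1,y,\nu)\,(\delta_{Y_l}-\mu_t)(dy).$$

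The $\nu_l$ are probability measures with $\nu_0=\mu_t$ and $\nu_N=\mu_t^N$. By Kantorovich duality, $\mathcal W_1(\nu_l,\nu_{l-1})\le C(1+|Y_l|)/N$. By (A4),

$$|d_l(\nu)|\le C(1+|Y_l|),\qquad|d_l(\nu)-d_l(\nu')|\le C\mathcal W_1(\nu,\nu').$$

Applying (A4) to each increment $b(Y_1,\nu_l)-b(Y_1,\nu_{l-1})$ and summing, we obtain

$$b(Y_1,\mu_t^N)-b(Y_1,\mu_t)=\frac1N\sum_{l\ge2}d_l(\mu_t)+\frac1N\sum_{l\ge2}\big(d_l(\nu_{l-1})-d_l(\mu_t)\big)+O_{L^2}(N^{-1}),$$

uniformly in $t$. In the first sum, $a^{-1}(Y_1)d_l(\mu_t)=q_t(Y_1,Y_l)$.

The terms of the second sum are martingale differences, bounded by $C\mathcal W_1(\nu_{l-1},\mu_t)$. Since $\nu_{l-1}$ is a conditional expectation of $\mu^N_t$ and $\mathcal W_1$ is convex,

$$\mathbb E[\mathcal W_1(\nu_{l-1},\mu_t)^2]\le\mathbb E[\mathcal W_1(\mu_t^N,\mu_t)^2].$$

The expression in the lemma is thus at most $C/N+C\int_0^T\mathbb E[\mathcal W_1(\mu_t^N,\mu_t)^2]\,dt$. This tends to zero by the law of large numbers and the moment bounds. ∎

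### 4.2 Proof of Proposition 3.1

By passing to subsequences we may assume that $h_N$ converges. We start with the full paths. Girsanov's theorem gives

$$\log Z_j^N(h)=\sum_i\int_0^T(u^i_t)^\top dW^i_t-\frac12\sum_i\int_0^T|u_t^i|^2dt.\tag{4.3}$$

Here $u^i_t$ is the bounded process obtained by multiplying the difference of the drifts of $X^i$ by $a^{-1}(X_t^i)$. If $\sum_i\mathbb E\int|u^i_t|^2dt$ is bounded, then changing $u^i$ by adapted errors $r^i$ with $\sum_i\mathbb E\int|r_t^i|^2dt\to0$ changes (4.3) by $o_{\mathbb P}(1)$.

#### 4.2.1 The independent copies

Let $\theta=\theta^0+\epsilon$ and $u_t(x):=a^{-1}(x)\big(b_\theta(x,\mu_t^\theta)-b(x,\mu_t)\big)$. Synchronous coupling and Gronwall's lemma give $\sup_t\mathcal W_2(\mu_t^\theta,\mu_t)\le C|\epsilon|$. Hence $u$ is bounded and $|u_t(x)|\le C|\epsilon|(1+|x|)^p$.

Let $\rho_t=1+\int_0^t\rho_ru_r(X_r)^\top dW_r$ be the density process of one path, and put $m_\epsilon:=\int_0^Tu_t(X_t)^\top dW_t$. All moments of $\rho_t$ are bounded uniformly in $t$ and $\epsilon$. The Burkholder inequality then gives $\|\rho_t-1\|_{L^4}\le C|\epsilon|$, and consequently

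$$\|\rho_T-1-m_\epsilon\|\le C\epsilon^2.$$

By (A3) and dominated convergence,

$$a^{-1}(b_\theta-b)(\cdot,\mu_t^\theta)=\epsilon\beta_t+o(\epsilon)\qquad\text{in }L^2(\mu_t(dx)dt).$$

By (A4),

$$\big|a^{-1}(x)\big(b(x,\mu^\theta_t)-b(x,\mu_t)\big)-\Gamma_t(\rho_T-1)(x)\big|\le C\,\mathcal W_1(\mu_t^\theta,\mu_t)\,\mathbb E|\rho_T-1|\le C\epsilon^2.$$

Integrating against $dW$ gives $m_\epsilon=\epsilon g+Am_\epsilon+o(\epsilon)$ in $H$. Hence $m_\epsilon=\epsilon s+o(\epsilon)$. By the Itô isometry,

$$u_t=\epsilon(\beta_t+\Gamma_ts)+o(\epsilon)\qquad\text{in }L^2(\mu_t(dx)dt),$$

where $s=\int_0^T(\beta_t+\Gamma_ts)(X_t)^\top dW_t$. Taking $\epsilon=h/\sqrt N$ in (4.3) and using the law of large numbers proves the first line of (3.2).

We have also shown that $\partial_\theta\int f\,d\mu_t^\theta=\mathbb E[f(X_t)s]$ at $\theta^0$ for $f\in L^2(\mu_t)$. Thus $a(\beta_t+\Gamma_ts)$ is the function $z_t^{\theta^0}$ of [7], and $\Sigma_0=\Sigma_b^{\theta^0}$.

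#### 4.2.2 The particle system

We use Lemma 4.3 for the dependence on the measure. For the dependence on $\theta$ we use (A3), the convergence $\mathcal W_2(\mu_t^N,\mu_t)\to0$ and the moment bounds. Together they allow us to replace $u^i_t$ in (4.3) by

$$\frac h{\sqrt N}\beta_t(X^i_t)+Q^i_t,\qquad Q^i_t:=\frac1N\sum_{l\ne i}q_t(X_t^i,X_t^l).$$

The stochastic integrals then add up to $h\xi_N(g)+U_N(A)$. The quadratic term has three parts, and we claim that

$$\frac1N\sum_i\int_0^T|\beta_t(X^i_t)|^2dt=\Sigma_1+o_{\mathbb P}(1),\tag{4.4}$$

$$\frac1{\sqrt N}\sum_i\int_0^T\beta_t(X^i_t)^\top Q_t^i\,dt=\xi_N(A^*g)+o_{\mathbb P}(1),\tag{4.5}$$

$$\sum_i\int_0^T|Q^i_t|^2dt=2K+U_N(A^*A)+o_{\mathbb P}(1).\tag{4.6}$$

Statement (4.4) is the law of large numbers. For the other two we use the following consequence of orthogonality. If a square-integrable kernel of $r$ variables is centred in each of them, then its sum over distinct indices is $O_{L^2}(N^{r/2})$.

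*Proof of (4.5).* The left side is $N^{-3/2}\sum_{i\ne l}\int_0^T\beta_t(X_t^i)^\top q_t(X_t^i,X_t^l)\,dt$. The summand is centred in $X^l$, and its average over $X^i$ is $(A^*g)(X^l)$. After subtracting this average, the remaining sum contributes $O_{L^2}(N^{-1/2})$.

*Proof of (4.6).* The left side is $N^{-2}\sum_i\sum_{l,m\ne i}\int_0^Tq_t(X^i_t,X_t^l)^\top q_t(X_t^i,X_t^m)\,dt$. The terms with $l=m$ converge to $2K$ by the law of large numbers for $U$-statistics. For $l\ne m$ the summand is centred in $X^l$ and in $X^m$, and its average over $X^i$ is the kernel of $A^*A$. These averages contribute $\frac{N-2}NU_N(A^*A)$, and the remainder is $O_{L^2}(N^{-1/2})$.

Now $U_N(A)-\frac12U_N(A^*A)=\frac12U_N(I-B)$ and $g-A^*g=Bs$. This proves the second line of (3.2).

For $h=0$, the relative entropy equals $\frac12\sum_i\mathbb E\int|u_t^i|^2dt$, which tends to $K$ by Lemma 4.3. Finally, by Proposition 2.1(i), $Z_j^N(h_N)$ converges in law to $Z_j(\lim h_N)$. This limit is positive and has mean one, so contiguity follows from Proposition 2.1(iii).

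#### 4.2.3 Discrete observations

Let $P_n$ be conditional expectation given $X_{t_0},\dots,X_{t_n}$. Bounded continuous functions of finitely many coordinates are dense in $L^2(\mathbb P)$, and the paths are continuous. Hence $P_n\to I$ strongly on $H$, and $P_n(I-B)P_n\to I-B$ in Hilbert–Schmidt norm.

In (3.2) we may therefore replace $s$, $Bs$ and $I-B$ by their projections, at a cost $o_{\mathbb P}(1)$. So the full-path density $Z_N$ satisfies $Z_N-Z_N'\to0$ in probability, where $Z_N'\ge0$ is measurable with respect to the $\sigma$-field $\mathcal G_N$ of (1.3). For each $c>0$,

$$\mathbb E\big|\mathbb E[Z_N|\mathcal G_N]-Z_N\big|\le2\,\mathbb E|Z_N-Z_N'\wedge c|\le2\,\mathbb E(Z_N-c)^++2\,\mathbb E|Z_N\wedge c-Z_N'\wedge c|.$$

Since $(Z_N)$ is uniformly integrable, the left side tends to zero. The density of the observations (1.3) is $\mathbb E[Z_N|\mathcal G_N]$, and $\log Z_N$ is tight. Hence (3.2) holds for this density as well. ∎

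### 4.3 Proofs of Theorem 3.2 and Corollary 3.3

*The lower bound in (i).* Regard $\hat h_N:=\sqrt N(\hat\theta_N-\theta^0)$ as taking values in the compact space $[-\infty,\infty]$. Along a subsequence, under $\mathbb P^N_{0,0}$, the vector $(\hat h_N,\xi_N(s),\xi_N(Bs),\Lambda_N)$ converges in law to $(\hat h,\xi(s),\xi(Bs),\Lambda)$, defined on an extension of the Gaussian space. Proposition 2.1(iii) and monotone convergence in $c$ give

$$R_j\ge\Sigma_j\,\mathbb E_{\mathbb Q}\big[Z_j(h)(\hat h-h)^2\big]\qquad\text{for every }h\in\mathbb R.$$

Take the convex combination of these two inequalities and integrate over $h\in[-\tau,\tau]$. Insert (4.1) and substitute $u=\eta_0-h$. For $0<r<\tau$, on the event $|\eta_0|\le\tau-r$, the range of $u$ contains $[-r,r]$. Therefore

$$2\tau\big(\lambda R_0+(1-\lambda)R_1\big)\ge\mathbb E_{\mathbb Q}\Big[\frac{\mathbf 1\{|\eta_0|\le\tau-r\}}{\varphi_{1/\Sigma_0}(\eta_0)}\,J_r\Big],$$

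where

$$J_r:=\inf_{x\in\mathbb R}\int_{-r}^r(u-x)^2\big(w_0\varphi_{1/\Sigma_0}(u)+w_1L\varphi_{1/\Sigma_1}(u-D)\big)\,du.$$

The variable $J_r$ is $\mathcal Z$-measurable, hence independent of $\eta_0$. So the right side equals $2(\tau-r)\mathbb E_{\mathbb Q}[J_r]$. Divide by $2\tau$ and let $\tau\to\infty$.

As $r\to\infty$, the truncated moments of order $0,1,2$ of the mixture converge. Hence $J_r$ increases to

$$\lambda+(1-\lambda)L+\inf_x\big(w_0x^2+w_1L(x-D)^2\big)=\lambda+(1-\lambda)L+D^2\frac{w_0w_1L}{w_0+w_1L}.$$

The expectation of this limit is $1+\Phi(\lambda)$, which proves the bound.

*Attainment in (i).* With probability arbitrarily close to one, $\sqrt N(\tilde\theta_N-\theta^0)$ lies in a deterministic bounded set with a bounded number of points. Hence (3.2) holds at the three interpolation points. It follows that

$$\hat\Sigma_j=\Sigma_j+o_{\mathbb P}(1),\qquad\sqrt N(\hat\theta^{(j)}-\theta^0)=\eta_j^N+o_{\mathbb P}(1),$$

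$$\hat l_1-\hat l_0=\Lambda_N+\tfrac12\Sigma_1(\eta_1^N)^2-\tfrac12\Sigma_0(\eta^N_0)^2+o_{\mathbb P}(1),$$

where $\eta_0^N=\xi_N(s)/\Sigma_0$ and $\eta_1^N=\xi_N(Bs)/\Sigma_1$. Thus $\sqrt N(\hat\theta^\lambda-\theta^0)$ converges in law, jointly with the likelihood ratios, to

$$\eta_0-\omega D=\eta_1+(1-\omega)D,\qquad\omega:=\frac{w_1L}{w_0+w_1L}.$$

Apply Proposition 2.1(iii) along arbitrary convergent sequences $h_N$, and then Lemma 4.2(i). We obtain

$$R_0(\hat\theta^\lambda)=1+\Sigma_0\mathbb E_{\mathbb Q}[\omega^2D^2],\qquad R_1(\hat\theta^\lambda)=1+\Sigma_1\mathbb E_{\mathbb Q}[L(1-\omega)^2D^2].\tag{4.7}$$

Since $w_0\omega^2+w_1L(1-\omega)^2=w_0w_1L/(w_0+w_1L)$, equality holds in (i).

*Proof of (ii).* By (i), $\Pi\ge1+\Phi(\lambda)$ for every $\lambda$. The two risks in (4.7) are continuous in $\lambda\in[0,1]$ by dominated convergence. We have $R_0=1\le R_1$ at $\lambda=1$, and $R_1=1\le R_0$ at $\lambda=0$. So the two risks coincide at some $\lambda$, and there both equal $1+\Phi(\lambda)$. Finally, for $0<\lambda<1$, we have $\Phi(\lambda)=0$ exactly when $\ell=0$, that is, when $Bs$ is a multiple of $s$.

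*Proof of (iii).* If $R_0=1$, then (i) gives $R_1\ge1+\Phi(\lambda)/(1-\lambda)$. As $\lambda\uparrow1$, the right side tends to $1+\Sigma_1\mathbb E_{\mathbb Q}[LD^2]=1+\alpha\gamma$. By (4.7) with $\lambda=1$, this value is attained by $\hat\theta^{(0)}$. The argument for $\Pi_1$ is the same with $\lambda\downarrow0$. ∎

*Proof of Corollary 3.3.* Both $g$ and $s=g+As$ are stochastic integrals, so their conditional expectations given $X_0$ vanish. If $Bs=g-A^*g$ were a multiple of $s$, we would have $\mathbb E[A^*g|X_0]=0$. However,

$$A^*g=\int_0^T\chi_t(X_t)\,dt,\qquad\chi_t(y):=\int\beta_t(x)q_t(x,y)\,\mu_t(dx),$$

and each $\chi_t$ is strictly increasing by assumption.

Consider the equation with frozen flow $(\mu_t)$, started from $x<x'$ and driven by the same Brownian motion. By pathwise uniqueness the two solutions stay ordered, and by continuity they are distinct on an initial time interval. Hence $x\mapsto\mathbb E[A^*g|X_0=x]$ is strictly increasing. It cannot vanish $\mu_0$-almost everywhere, because $\mu_0$ is not a Dirac mass. ∎

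### 4.4 Proof of Theorem 3.4

#### 4.4.1 Upper bounds

By (4.2), the triple of every model in $\mathcal M_\kappa$ lies in $\mathcal S_\kappa$. Combining (4.2) with Theorem 3.2(ii) gives $\Pi\le\Pi^*(\kappa)$.

Differentiation shows that, for $y>0$,

$$\max_{x>0}x\,(y-\psi(x))=e^y-1,\qquad\text{attained at }x=e^y.\tag{4.8}$$

Hence the maximum of $\alpha\gamma$ over $\mathcal S_\kappa$ is $e^{2\kappa}-1$. It is attained at $v=1$, $\gamma=e^{2\kappa}$, $\alpha=1-e^{-2\kappa}$. By symmetry, the maximum of $\alpha v$ is the same. With Theorem 3.2(iii), this gives the upper bound in (ii).

For (iii), take $t=\sqrt\gamma/(\sqrt v+\sqrt\gamma)$. The estimator $(1-t)\hat\theta^{(0)}+t\hat\theta^{(1)}$ is asymptotically linear. As in (4.7), its relative risks are $1+\alpha vt^2$ and $1+\alpha\gamma(1-t)^2$. With $x=\sqrt{v\gamma}$, both equal

$$1+\frac{\alpha v\gamma}{(\sqrt v+\sqrt\gamma)^2}\le1+\frac{\alpha x}4.$$

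Since $\psi(v)+\psi(\gamma)\ge2\psi(x)$, we have $\alpha\le2(\kappa-\psi(x))$. Now (4.8) yields $\Pi_{\rm lin}\le1+(e^\kappa-1)/2$.

#### 4.4.2 The examples

Fix $\alpha,v,\gamma>0$ with $v\ne1$. We first construct a pair $(A_*,g_*)$ for which both inequalities in (4.2) are equalities. We then approximate it by models of the form (3.6).

*The extremal pair.* Choose $\tau,\tau'>0$ with $\tau+\tau'=T$ such that $\delta:=(v-1)\sqrt{\tau/\tau'}$ satisfies $\delta^2=\alpha v$. Put $p_1=(\gamma-1)/\tau$, $p_2=(v-1)/\tau'$ and

$$F(t):=\frac{p_1}{1+p_1t}\quad(0\le t<\tau),\qquad F(t):=\frac{p_2}{1+p_2(t-\tau)}\quad(\tau\le t\le T).$$

The denominators are positive, so $F$ is bounded. On each of the two intervals, $F'=-F^2$.

Let $\zeta\sim\mathcal N(0,1)$ be independent of a Brownian motion $W$. Let $H$ be the space of centred square-integrable functionals of $(\zeta,W)$. Define

$$A_*f:=\int_0^TF(t)\,\mathbb E[W_tf]\,dW_t,\qquad e_1:=\frac{W_\tau}{\sqrt\tau},\qquad e_2:=\frac{W_T-W_\tau}{\sqrt{\tau'}},\qquad g_*:=(I-A_*)e_2.$$

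As in Lemma 4.1, $A_*$ is Hilbert–Schmidt with spectral radius zero. Also $g_*=\int_0^TG(t)\,dW_t$ for a bounded deterministic function $G$.

The operator $A_*$ takes values in the space of Wiener integrals and vanishes on its orthogonal complement. Let $f=\int_0^Tu\,dW$ and $y(t)=\int_0^tu(r)\,dr$. On each interval we have $(u-Fy)^2=u^2-(Fy^2)'$. Therefore

$$\|(I-A_*)f\|^2=\|f\|^2-\frac{p_1}\gamma\,y(\tau)^2+p_2\,y(\tau)^2-\frac{p_2}v\,y(T)^2.$$

Write $f_k=\langle f,e_k\rangle$ and $f_\perp=f-f_1e_1-f_2e_2$. Substituting $y(\tau)=\sqrt\tau f_1$ and $y(T)=\sqrt\tau f_1+\sqrt{\tau'}f_2$, we obtain, for every $f\in H$,

$$\langle f,B_*f\rangle=\|f_\perp\|^2+\frac{f_1^2}\gamma+\frac{(f_2-\delta f_1)^2}v.\tag{4.9}$$

From (4.9) we read off

$$s_*=e_2,\qquad\Sigma_0=1,\qquad\Sigma_1=1/v,\qquad\ell_*=\delta e_1,\qquad\langle e_1,B_*^{-1}e_1\rangle=\gamma.$$

So the triple of $(A_*,g_*)$ is $(\alpha,v,\gamma)$. Moreover $\Lambda_*$ is a function of $(\xi(e_1),\xi(e_2))$. By Lemma 4.2(iii),

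$$2K_*=\alpha+\psi(v)+\psi(\gamma),\qquad\Phi_*(\lambda)=\alpha\,\phi_\lambda(v,\gamma).\tag{4.10}$$

*Approximation.* Choose $F_\varepsilon,G_\varepsilon\in C^\infty([0,T])$ converging to $F,G$ in $L^2([0,T])$ as $\varepsilon\to0$. The map $t\mapsto e^{-(t+\varepsilon^2)/2}$ is a diffeomorphism onto its image. So there are $\tilde F,\tilde G\in C_c^\infty(\mathbb R)$ with

$$\tilde F\big(e^{-(t+\varepsilon^2)/2}\big)=F_\varepsilon(t),\qquad\tilde G\big(e^{-(t+\varepsilon^2)/2}\big)=G_\varepsilon(t),\qquad t\in[0,T].$$

Consider the model (3.6) with these functions. Its drift is a smooth function of $\theta$ and of two bounded smooth moments of $\mu$. Hence (A1)–(A4) hold, and (A5) holds for small $\varepsilon$.

At $\theta^0=0$ the solution is $X_t=\varepsilon\zeta+W_t$. Indeed, this process has symmetric marginals, so the sine moment, and with it the drift, vanishes. Its cosine moment is $e^{-(t+\varepsilon^2)/2}$. The term of $\partial_\mu b$ that contains $\tilde F'$ is multiplied by the sine moment and disappears. Thus

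$$q_t(x,y)=F_\varepsilon(t)\,\frac{\sin\varepsilon y}\varepsilon,\qquad\beta_t(x)=G_\varepsilon(t).$$

All these models are realised on the same space $H$. We have $g_\varepsilon\to g_*$ and

$$\|A_\varepsilon-A_*\|_{HS}^2=\int_0^T\mathbb E\Big[\Big(F_\varepsilon(t)\frac{\sin\varepsilon X_t}\varepsilon-F(t)W_t\Big)^2\Big]dt\to0.$$

It follows that $s_\varepsilon$ and $\ell_\varepsilon$ converge in $H$, that $B_\varepsilon^{-1}\to B_*^{-1}$ in operator norm, and that $\Lambda_\varepsilon\to\Lambda_*$ in $L^2(\mathbb Q)$. Hence $(D_\varepsilon,L_\varepsilon)\to(D_*,L_*)$ in probability. By (4.10) and Fatou's lemma,

$$(\alpha_\varepsilon,v_\varepsilon,\gamma_\varepsilon)\to(\alpha,v,\gamma),\qquad2K_\varepsilon\to\alpha+\psi(v)+\psi(\gamma),\qquad\liminf_{\varepsilon\to0}\Phi_\varepsilon(\lambda)\ge\alpha\phi_\lambda(v,\gamma).\tag{4.11}$$

#### 4.4.3 Lower bounds

In the coordinates $(\alpha,\log v,\log\gamma)$, the set $\mathcal S_\kappa$ is convex and has non-empty interior. Its interior points with $v\ne1$ are therefore dense in it. For such a point, the examples above belong to $\mathcal M_\kappa$ when $\varepsilon$ is small. Since $\phi_\lambda$ is continuous, (4.11) and Theorem 3.2 prove (i), (ii) and the identity $\sup\Pi=\Pi^*(\kappa)$.

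It remains to prove the lower bound in (iii). Consider an asymptotically linear estimator with influence function $f$. By Proposition 2.1(iii), the limit law of $\sqrt N(\hat\theta_N-\theta^0)$ under $\mathbb P^N_{j,h}$ is Gaussian with mean $h\langle f,s\rangle$. Its variance is $\|f\|^2$ for $j=0$ and $\langle f,B^{-1}f\rangle$ for $j=1$. Finite risk therefore forces $\langle f,s\rangle=1$. Consequently

$$\Pi_{\rm lin}\ge\inf_{\langle f,s\rangle=1}\langle f,Mf\rangle=\frac1{\langle s,M^{-1}s\rangle},\qquad M:=\tfrac12\big(\Sigma_0I+\Sigma_1B^{-1}\big).$$

The right side converges along the examples, so it suffices to evaluate it for $(A_*,g_*)$. There, every $f$ with $\langle f,s_*\rangle=1$ can be written as $f=e_2-t\ell_*+f_\perp$, and (4.9) gives

$$\langle f,Mf\rangle\ge1+\tfrac\alpha2\big(vt^2+\gamma(1-t)^2\big).$$

For $0<\kappa'<\kappa$, take $v=\gamma=e^{\kappa'}$ and $\alpha=2(1-e^{-\kappa'})$. Then $K_*=\kappa'$, and the last bound is at least $1+\alpha v/4=(1+e^{\kappa'})/2$. Letting $\kappa'\uparrow\kappa$ proves (iii).

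#### 4.4.4 Behaviour of $\Pi^*$

The choice $(\alpha,v,\gamma)=(2\kappa,1,1)$ and $\lambda=1/2$ gives $\Pi^*(\kappa)\ge1+\kappa/2$. Since $\Pi\le\Pi_{\rm lin}$, part (iii) gives $\Pi^*(\kappa)\le(1+e^\kappa)/2$.

Next we bound $\Pi^*$ from above for large $\kappa$. The fraction in $\phi_\lambda$ is at most $\min(v\varphi_1,\varphi_\gamma)$. Hence, for every $t\ge0$,

$$\phi_\lambda(v,\gamma)\le\int_{|u|\le t}u^2\varphi_\gamma(u)\,du+v\int_{|u|>t}u^2\varphi_1(u)\,du\le\frac{c_*}2t^2+Cv(1+t)e^{-t^2/2}.$$

The first integral was bounded by substituting $x=t/\sqrt\gamma$ in the definition of $c_*$. Take $t^2=2\log^+v$. On $\mathcal S_\kappa$ we have $\alpha+\log^+v\le2\kappa+1$, so $\alpha\log^+v\le(\kappa+\frac12)^2$. Therefore

$$\Pi^*(\kappa)\le c_*\kappa^2+O(\kappa^{3/2}).$$

For the matching lower bound, let $x_*$ be a maximiser in the definition of $c_*$, and choose

$$v=e^\kappa,\qquad\gamma=\frac{2\kappa}{x_*^2},\qquad\lambda=\frac1\kappa,\qquad\alpha=2\kappa-\psi(v)-\psi(\gamma)=\kappa-O(\log\kappa).$$

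Fix $0<r<1$. On the set $u^2\le2r^2\kappa$ we have

$$\lambda v\varphi_1(u)\ge\frac{e^{(1-r^2)\kappa}}{\kappa\sqrt{2\pi}},$$

while $\varphi_\gamma\le1$ for large $\kappa$. So the fraction in $\phi_\lambda$ equals $(1-o(1))\varphi_\gamma(u)$ uniformly on this set, and

$$\phi_\lambda(v,\gamma)\ge(1-o(1))\,\frac{2\kappa}{x_*^2}\int_{-rx_*}^{rx_*}u^2\varphi_1(u)\,du.$$

Multiply by $\alpha/\kappa^2$, let $\kappa\to\infty$, and then let $r\uparrow1$. This gives $\liminf\Pi^*(\kappa)/\kappa^2\ge c_*$ and completes the proof of Theorem 3.4. ∎
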